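# An Elementary Lower Bound for Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit algorithm must pay $c$ for every reward it observes, how much regret is unavoidable over $T$ timesteps? Tucker et al. [2023] give an $\Omega(c^{1/3}T^{2/3})$ lower bound by an information-theoretic argument. We give a short, self-contained proof that uses no KL divergence, chain rule, or Pinsker's inequality. These are replaced by the identity $(1+\epsilon)(1-\epsilon)=1-\epsilon^2$, the AM–GM inequality for two numbers, and Bernoulli's inequality. The proof covers all adaptive, randomized algorithms and any number of arms $k\ge2$. It improves the constant of Tucker et al. and also recovers the known factor $k^{1/3}$.

## 1 INTRODUCTION

Feedback is often more expensive than action. A system can make many decisions cheaply, but finding out whether one of them was good may take a human reviewer. Bandits with Costly Reward Observations (BwCRO) model this by charging a known cost $c$ for each reward that the algorithm chooses to see [Krueger et al., 2016, Tucker et al., 2023].

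The main theorem of Tucker et al. [2023], their Theorem 3, says that this charge forces $\Omega(c^{1/3}T^{2/3})$ regret. The intuition is brief. Detecting a bias of $\epsilon$ costs about $c/\epsilon^2$, missing it costs about $\epsilon T$, and the two balance at $\epsilon=(c/T)^{1/3}$. The work lies in justifying the first claim for an algorithm that chooses its labels adaptively, and this is usually done with information theory.

This paper makes two contributions. First, we replace that work with a one-line inequality that holds for each history separately. Second, we show that this inequality gives the whole theorem, with a larger constant and over a wider range of $k$ and $c$ than the original proof. The rate is known, and our contribution is the proof.

## 2 SETTING DESCRIPTION

We fix notation and then review earlier lower bounds and the ideas that we borrow.

### 2.1 SETTING DESCRIPTION

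**Standard Bandit Settings.** An instance has $k$ arms, and each play of arm $a$ produces an independent reward with mean $\mu^a$. We only need Bernoulli instances, in which each arm is a coin paying 1 for heads and 0 for tails. These are contextual bandits with a single context, so the lower bound also applies to the contextual setting.

**Bandits with Costly Observations.** At each timestep $t=1,\dots,T$, the algorithm picks an arm $a_t$ and decides whether to request a label ($l_t=1$) or not ($l_t=0$). It sees the reward only if $l_t=1$. Both choices may depend on $k$, $c$, $T$, earlier observations, and private randomness. Its regret is

$$\text{cRegret}=\sum_{t=1}^T\Big(\max_a\mu^a-\mu^{a_t}\Big)+c\sum_{t=1}^T l_t .$$

A *history* $h$ lists all $T$ choices $(a_t,l_t)$ and the rewards that were observed. There are finitely many histories.

### 2.2 BACKGROUND AND RELATED WORK

**Paid Observations.** Krueger et al. [2016] note that the $T^{2/3}$ rate follows from the theory of partial monitoring (see Bartók et al. [2014]). Seldin et al. [2014] study adversarial bandits in which any arm can be observed for a fee, and already obtain a lower bound of order $(ck)^{1/3}T^{2/3}$. Efroni et al. [2021] prove a bound of order $\min\{T,T\sqrt{k/B}\}$ for stochastic bandits with an expected budget of $B$ labels, which implies the same rate. Schur et al. [2026] study action-dependent costs through cost-adjusted information gain. We consider a single cost and use none of these results.

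**Information-Theoretic Lower Bounds.** The standard argument goes back to Auer et al. [2002]. It bounds the KL divergence between two instances using the chain rule, and then applies Pinsker's inequality or a similar testing inequality. Tucker et al. [2023] adapt the version in Slivkins [2019]. The most compact version we know is that of Garivier et al. [2019], whose approach Efroni et al. [2021] extend to optional labels. Section 4 compares this route with ours.

**Likelihood Ratios.** Our instances $0$ and $+$, which have a reference arm of intermediate mean, come from the best arm identification bound of Mannor and Tsitsiklis [2004]. They also work with explicit likelihood ratios, but need a concentration inequality to restrict attention to typical histories. Perturbing the least observed arm is standard [Lattimore and Szepesvári, 2020, Chapter 15].

The closest technique to ours is the one-sided likelihood ratio bound that Chen et al. [2021] use in quantum learning, which they trace in part to Bubeck et al. [2020]. They average over signed perturbations and use convexity to bound the likelihood of every history from below. Equation 3 is the two-coin form of that idea. We keep its error term proportional to the number of labels in the history, so that it cancels against the labeling cost.

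## 3 LOWER BOUND

How much must the best algorithm pay? The following is an explicit form of Theorem 3 of Tucker et al. [2023].

**Theorem 1.** *Let $k\ge2$, $T\ge1$ and $c>0$. For every BwCRO algorithm there is a $k$-armed Bernoulli instance on which*

$$\mathbb{E}[\text{cRegret}]\ \ge\ \frac1{12}\min\Big\{T,\ \sqrt[3]{4(k-1)\,c\,T^2}\Big\}.$$

*In particular, the regret is at least $\frac1{12}c^{1/3}T^{2/3}$ whenever $c\le T$.*

The minimum with $T$ is needed, since an algorithm that never requests a label has regret at most $T$.

The idea is to start from an instance where a holdout arm is best, and to bias one other coin either up or down. A history with few labels is almost as likely, on average over these two biases, as it was originally. So an algorithm that labels rarely and nearly always plays the holdout arm must keep playing it under both biases. Under the upward bias this is a mistake.

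*Proof of Theorem 1.* Set $\epsilon=\min\{1,\sqrt[3]{4(k-1)c/T}\}$, so that $(k-1)c\ge\epsilon^3T/4$.

In instance $0$, there are $k-1$ fair coins and a *holdout arm* with mean $1/2+\epsilon/4$. Let $j$ be a fair coin with the smallest expected number of labels in this instance. Instances $+$ and $-$ are the same except that coin $j$ has mean $(1+\epsilon)/2$ and $(1-\epsilon)/2$, respectively.

Let $N$ be the number of labels on coin $j$, and let $Q\in[0,T]$ be the number of plays of the holdout arm. Write $\Pr_i$, $\mathbb{E}_i$ and $R_i$ for probability, expectation and expected cRegret in instance $i$.

**What is the regret in instances $0$ and $+$?** In instance $0$, each play of a fair coin loses $\epsilon/4$. By the choice of $j$, the expected labeling cost is at least $(k-1)c\,\mathbb{E}_0[N]\ge(\epsilon^3T/4)\,\mathbb{E}_0[N]$. In instance $+$, each play of the holdout arm loses $\epsilon/4$. Writing $A=\mathbb{E}_0[Q]-\epsilon^2T\,\mathbb{E}_0[N]$, we therefore have

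$$R_0\ge\frac{\epsilon}{4}\,(T-A),\qquad R_+\ge\frac{\epsilon}{4}\,\mathbb{E}_+[Q].\tag{1}$$

**How often is the holdout arm played in instance $+$?** Fix a history $h$ in which the labels on coin $j$ show $u$ heads and $v$ tails, so that $N(h)=u+v$. The probability of $h$ is a product. One factor is the probability that the algorithm makes the choices in $h$ when shown the rewards in $h$, and there is one further factor for each observed reward. Only the factors for coin $j$ depend on the instance, so (with $0^0=1$)

$$\Pr\nolimits_\pm(h)=\Pr\nolimits_0(h)\,(1\pm\epsilon)^u(1\mp\epsilon)^v.\tag{2}$$

The geometric mean of these two probabilities is $\Pr_0(h)(1-\epsilon^2)^{N(h)/2}$. Hence

$$\frac{\Pr_+(h)+\Pr_-(h)}{2}\ \ge\ \Pr\nolimits_0(h)\,(1-\epsilon^2)^{N(h)/2}\ \ge\ \Pr\nolimits_0(h)\,\big(1-\epsilon^2N(h)\big).\tag{3}$$

The first step is AM–GM. The second uses $(1-x)^{n/2}\ge(1-x)^n\ge1-nx$ for $x\in[0,1]$ and integers $n\ge0$.

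Multiply Equation 3 by $Q(h)$ and sum over $h$. Using $Q\le T$ at both ends gives

$$\frac{\mathbb{E}_+[Q]+T}{2}\ \ge\ \frac{\mathbb{E}_+[Q]+\mathbb{E}_-[Q]}{2}\ \ge\ \mathbb{E}_0[Q]-\epsilon^2\,\mathbb{E}_0[QN]\ \ge\ A.\tag{4}$$

**Conclusion.** Equation 4 says that $\mathbb{E}_+[Q]\ge2A-T$. Substituting into Equation 1,

$$2R_0+R_+\ \ge\ \frac{\epsilon}{4}\big(2(T-A)+(2A-T)\big)=\frac{\epsilon T}{4}.$$

So one of $R_0$ and $R_+$ is at least $\epsilon T/12$, which is the claimed bound. $\square$

## 4 COMPARISON WITH EARLIER PROOFS

**Strength.** The proof of Tucker et al. [2023] needs $k\ge7$. Its KL estimate assumes $\sqrt[3]{c/T}\le1/2$, that is, $c\le T/8$. It multiplies $c^{1/3}T^{2/3}$ by the constant

$$\frac{k-6}{6k}-\frac{(k-6)^2}{16k^2}<\frac5{48}.$$

Theorem 1 gives a constant of at least $\sqrt[3]{4}/12>1/8$ for all $k\ge2$ and $c\le T/4$. The original proof also treats the number of labels as a fixed number. Here it may depend on the observed rewards in any way, as it does for their Worth-it-Width algorithm.

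**Simplicity.** The original proof can be shortened with standard methods, so the fair baseline is a two-instance KL argument in the style of Garivier et al. [2019]. Like ours, that argument needs a regret calculation as in Equation 1 and the factorization behind Equation 2. It then has four more steps:

1. Derive the chain rule for the KL divergence of an adaptively sampled history.
2. Bound the KL divergence between two coins by estimating logarithms.
3. Convert the divergence into a bound on plays, using Pinsker's or the Bretagnolle–Huber inequality, each of which needs its own proof.
4. Minimize the resulting nonlinear bound over the expected number of labels.

Equations 3 and 4 replace the first three steps. The fourth disappears, because our bound is linear in $\mathbb{E}_0[N]$ and that term cancels. The only addition is instance $-$, whose regret we never have to analyze.

## 5 CONCLUSIONS

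We proved the $\Omega(c^{1/3}T^{2/3})$ lower bound for BwCRO using finite sums and two elementary inequalities. When a coin is biased in both directions, each label reduces the average likelihood of a history by at most an $\epsilon^2$ fraction of its original value. Setting this against the price of a label gives the theorem.
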